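\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}

\begin{document}
\title{A Short Convergence Proof for Decentralized Private\\ Stochastic Gradient Descent Without Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sampling without replacement makes stochastic gradients biased, and this bias is the main obstacle to analyzing the decentralized private algorithm of Jin, He and Dai. Their convergence proofs control it through transductive Rademacher complexity. In this work, their theorem for strongly convex losses is proved at full strength, with explicit constants, by completing a square and computing one variance. The bias is measured only at the minimizer, so no uniform convergence, coupling or smoothness is needed, and the controller may inspect the current mini-batch. Their companion theorem for general convex losses is false as stated. We give a counterexample, and we recover the claimed bound for linear predictors and, under conditions on the step size and the controller, for smooth losses.
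\end{abstract}

\section{Introduction}
\noindent When training data are spread over many devices, their owners may wish to learn a common model without revealing individual records. Jin, He and Dai \cite{jin} proposed a stochastic gradient descent (SGD) method for this purpose. Each node reads its data once, in random order. For each mini-batch, a deep-Q controller chooses between a noiseless step on a local model and a noisy step on a shared global model. Two convergence guarantees are stated: an excess risk of order $1/\sqrt n$ for convex losses \cite[Theorem 3]{jin}, and a squared distance to the minimizer of order $(\log t)/t$, for all the models at once, for strongly convex losses \cite[Theorem 4]{jin}.

The difficulty is that the next mini-batch represents only the unused data, which are correlated with the current model. Several ways around it are known. Shamir \cite{shamir} bounds the bias uniformly over the hypothesis space by transductive Rademacher complexity. This works for linear predictors, and it is the route followed in \cite{jin}. For smooth losses, \cite{nagaraj,sherman,liu} couple two runs whose orderings differ by a swap. Also for smooth losses, \cite{ying,mishchenko} analyze complete epochs in terms of the gradients at the minimizer. For nonsmooth losses with a strongly convex regularizer, \cite{liuzhou} bounds the excess risk after one pass by $\widetilde{\mathcal O}(1/\sqrt n)$, which is too weak to give the squared distance above. Finally, Koren et al.\ \cite{koren} show that one pass of SGD over nonsmooth convex losses can leave a constant excess empirical risk.

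The main result of this work is a short proof of \cite[Theorem 4]{jin}, for which we know of no argument other than the original one. We split the mini-batch gradient as
\[
\nabla f_D(w)=[\nabla f_D(w)-\nabla f_D(w^*)]+\nabla f_D(w^*).
\]
By strong convexity, the first part pulls $w$ toward the minimizer $w^*$ for \emph{every} mini-batch $D$. The second part is a sample mean of fixed vectors, so a variance computation controls it. Centering at the minimizer is familiar from \cite{ying,mishchenko}, absorbing the bias by strong convexity from \cite{shamir,jin}, and the weighted telescoping from \cite{lacoste}. The potential function is that of \cite{jin}. What we add is that these steps suffice without smoothness, and that the averaging in a global update pays for any dependence of the controller on the mini-batch.

The convex statement \cite[Theorem 3]{jin} cannot be proved at full strength, because it is false. We show this with a differentiable example modeled on \cite{koren}, and we prove the claimed bound in two settings, each of which includes the logistic loss used in \cite{jin}. The privacy analysis of \cite{jin} is neither used nor reexamined.

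Section~\ref{prelim} fixes the notation, and Section~\ref{problem} describes the algorithm. The convergence results appear in Section~\ref{results} and the counterexample in Section~\ref{counter}. Section~\ref{concl} concludes. The proof of the main result consists of Appendices~\ref{appVar}, \ref{appStep} and~\ref{appStrong}.

\section{Preliminaries and Notations}\label{prelim}

\subsection{Loss Functions}
\noindent Let $\W\subset\mathbb R^d$ be a compact convex set with diameter $R$, and let $\Pi$ be the Euclidean projection onto $\W$, which is $1$-Lipschitz. Throughout, the losses $f_1,\dots,f_n$ are differentiable, convex and $L$-Lipschitz on $\W$, with $\|\nabla f_i\|\le B$ there. For $D\subseteq[n]$, write $f_D=\frac1{|D|}\sum_{i\in D}f_i$. The empirical risk is $F=f_{[n]}$, and its minimizer $w^*$ over $\W$ satisfies
\begin{equation}\label{opt}
\langle\nabla F(w^*),w-w^*\rangle\ge0,\qquad w\in\W.
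\end{equation}
A function $f$ is $\gamma$-strongly convex if $f(u)\ge f(v)+\langle\nabla f(v),u-v\rangle+\frac\gamma2\|u-v\|^2$ for all $u,v\in\W$, and it is $\mu$-smooth if $\nabla f$ is $\mu$-Lipschitz. When each $f_i$ is $\gamma$-strongly convex, adding the two inequalities for the pair $w,w^*$ gives
\begin{equation}\label{mono}
\langle\nabla f_D(w)-\nabla f_D(w^*),w-w^*\rangle\ge\gamma\|w-w^*\|^2\qquad\text{for every }D.
\end{equation}

\subsection{Sampling Without Replacement}
\noindent The following fact is classical; see, e.g., \cite[Lemma 1]{mishchenko}.

\begin{Lemma}\label{var}
If $U$ is a uniformly random subset of $[n]$ of size $r$, then $\E\|\nabla f_U(w^*)-\nabla F(w^*)\|^2\le B^2/r$.
\end{Lemma}
\begin{proof}
See Appendix~\ref{appVar}.
\end{proof}

\section{Problem Formulation}\label{problem}
\noindent There are $M$ nodes with $n/M$ samples each. Node $m$ keeps a local model $w^{L_m}$, and all nodes share a global model $w^G$. The models start in $\W$ at time $1$, and the nodes act in a fixed order. A node acting at time $t$ draws a mini-batch $D$ of $b$ unused samples and takes one of two actions:
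\begin{align}
\text{Local:}&\quad w^{L_m}\leftarrow\Pi\big(w^{L_m}-2\eta_t\nabla f_D(w^{L_m})\big),\label{local}\\
\text{Global:}&\quad w^{L_m},\,w^G\leftarrow\Pi\Big(\frac{w^{L_m}+w^G}{2}-\eta_t\big(\nabla f_D(w^G)+N\big)\Big).\label{global}
\end{align}
The analysis in \cite{jin} treats the iterates as elements of $\W$. The projection enforces this, and it has no effect on iterates that remain there. We write $u$ for the model at which the gradient is evaluated, and we put $N=0$ for a Local action. The controller may be any randomized function of the current mini-batch and the \emph{history}, by which we mean all earlier mini-batches, actions and noises.

As in the analysis of \cite{jin}, the mini-batches, in order of use, are consecutive blocks of a uniformly random permutation of $[n]$. This describes data divided among the nodes at random. It also covers i.i.d.\ data, whose law is unchanged by shuffling. Before each update, the set $U$ of unused samples is therefore a uniformly random set of its size. Given the history, $D$ is a uniformly random $b$-subset of $U$.

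The noise is calibrated to the largest step size since the node's previous Global action. Let $\tau\le t$ be the first time after that action, with $\tau=1$ if there was none. The step sizes are nonincreasing, and we require only that, given the history, the mini-batch and the action,
\begin{equation}\label{noise}
\E[N]=0,\qquad \E\|\eta_tN\|^2\le\nu\eta_\tau^2 .
\end{equation}
The bounds in \cite{jin} are computed with $\nu$ equal to
\[
\nu_0=\frac{8L^2\ln(1.25/\delta)}{b^2\epsilon^2}.
\]
This accounts for one coordinate of the Gaussian mechanism, and the whole vector has $\nu=d\nu_0$. Our results hold for every $\nu$. Comparisons with the formulas of \cite{jin} use $\nu=\nu_0$.

\section{Convergence of Decentralized Private SGD}\label{results}
\noindent Progress is measured by the potential
\[
\Phi=\sum_{m=1}^M\|w^{L_m}-w^*\|^2+\|w^G-w^*\|^2 .
\]
One inequality describes both actions.

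\begin{Lemma}\label{step}
Consider an update of node $m$ with step size $\eta$. Fix the history, the mini-batch and the action, and put $g=\nabla f_D(u)$. For every vector $\xi$, the new potential $\Phi^+$ satisfies
\begin{equation}\label{stepeq}
\begin{split}
\E_N[\Phi^+]\le\Phi&-4\eta\langle g-\xi,u-w^*\rangle-4\eta\langle\xi,w^{L_m}-w^*\rangle\\
&+2\eta^2\big[B^2+(B+2\|\xi\|)^2\big]+2\E_N\|\eta N\|^2 .
\end{split}
\end{equation}
\end{Lemma}
\begin{proof}
See Appendix~\ref{appStep}.
\end{proof}

The last inner product in (\ref{stepeq}) involves the local model whichever action is taken. That model is fixed before the mini-batch is drawn, so this term can be averaged over the mini-batch without any knowledge of the controller.

We begin with convex losses. Here one node $m=m(t)$ acts at each time $t$, and $p_{t,L},p_{t,G}$ denote the probabilities of its two actions given the history.

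\begin{theorem}\label{convex}
Let $1\le T\le n/b$ and $\eta_t=\eta$. Suppose that, given the history, each action is independent of the current mini-batch. Let $K$ be the expected number of Global actions. Then
\begin{equation}\label{convexeq}
\begin{split}
&\frac1T\sum_{t=1}^T\E F(p_{t,L}w_t^{L_m}+p_{t,G}w_t^G)-F(w^*)\\
&\quad\le\frac1T\sum_{t=1}^T\E\big[p_{t,L}F(w_t^{L_m})+p_{t,G}F(w_t^G)\big]-F(w^*)
\le\frac{(M+1)R^2}{4T\eta}+\eta B^2+\frac{\eta\nu K}{2T}+\beta
\end{split}
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(i)] The losses are $f_i(w)=\ell_i(\langle w,x_i\rangle)+\psi(w)$, with $\ell_i$ $L$-Lipschitz and $\|x_i\|\le1$. Here $\beta=4RL/(\sqrt n+\sqrt{n-bT})$.
\item[(ii)] The losses are convex and $\mu$-smooth on $\mathbb R^d$, $\eta\le1/\mu$, and the sequence of actions and noises is independent of the permutation. Here $\beta=2\eta BLT/n$.
\end{enumerate}
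\end{theorem}
\begin{proof}
See Appendix~\ref{appConvex}.
\end{proof}

\begin{Remark}
Theorem 3 of \cite{jin}, whose proof treats $p_{t,L}$ and $p_{t,G}$ as constants, asserts (\ref{convexeq}) for all convex Lipschitz losses, with $\beta$ replaced by
\[
\beta_0=\frac{2(2+12\sqrt2)RL}{3}\Big[\frac{\sqrt{bT}}{n}+\frac{2}{\sqrt n+\sqrt{n-bT}}\Big]\ge\frac{25RL}{\sqrt n+\sqrt{n-bT}}\ge\frac{12RL}{\sqrt n}.
\]
Case (i) improves on this for every step size. Case (ii) implies it when $\eta\le6R\sqrt n/(BT)$, and in particular when $\eta\le 6bR/(B\sqrt n)$.
\end{Remark}

For strongly convex losses, time is counted in rounds, as in \cite{jin}.

\begin{Assumption}\label{rounds}
In each round $t$, the $M$ nodes act once each, one after another. Given the history, each of the two actions has probability at least $a>0$.
\end{Assumption}

\begin{theorem}[Main result]\label{strong}
Suppose that each $f_i$ is $\gamma$-strongly convex, that Assumption~\ref{rounds} holds, and that $\eta_t=\frac1{a\gamma t}$. Then for every $1\le T\le\frac n{bM}$,
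\begin{equation}\label{strongeq}
\sum_{m=1}^M\E\|w_{T+1}^{L_m}-w^*\|^2+\E\|w_{T+1}^G-w^*\|^2
\le\frac{M}{a^2\gamma^2T}\Big[20B^2+\frac{2B^2(1+\ln T)}{b}+18\nu\Big].
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{appStrong}.
\end{proof}

\begin{Remark}
The step sizes do not depend on $T$, so (\ref{strongeq}) holds after every round $t$. With $\nu=\nu_0$, and with $\gamma$ absorbed in the constant, it reads
\[
\mathcal O\Big(\frac{MB^2}{a^2t}+\frac{MB^2\log t}{a^2bt}+\frac{ML^2\ln(1.25/\delta)}{a^2b^2\epsilon^2t}\Big),
\]
which is \cite[Theorem 4]{jin}. The deep-Q controller of \cite{jin} observes the loss on the current mini-batch, and Theorem~\ref{strong} allows this. If its exploration rate is always at least $p_{explr}$, one may take $a=p_{explr}/2$.
\end{Remark}

\section{A Counterexample for General Convex Losses}\label{counter}
\noindent This section shows that Theorem~\ref{convex} needs some hypothesis beyond convexity and bounded gradients. The phenomenon is due to Koren et al.\ \cite{koren}, and so is the idea of recording past samples in the iterate in order to increase their losses. The variant below is differentiable, so it does not rely on a choice of subgradients.

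\begin{Proposition}\label{false}
Let $n$ be even and sufficiently large, and let $M=b=1$, $T=n$, $\eta=1/(2\sqrt n)$ and $p_{t,L}=1$. There are continuously differentiable convex losses with $L=B=R=4$ such that, starting from $0$, every ordering of the data gives
\[
\frac1n\sum_{t=1}^nF(w_t^{L_1})-F(w^*)\ge\frac1{10}.
\]
\end{Proposition}
\begin{proof}
See Appendix~\ref{appFalse}.
\end{proof}

For these parameters, \cite[Theorem 3]{jin} claims a bound of $\mathcal O(1/\sqrt n)$. By continuity, the violation persists when Global actions have a sufficiently small positive probability.

The error lies in \cite[Lemma 5]{jin}. For a split of the data into parts of sizes $s$ and $n-s$, that lemma bounds the transductive Rademacher complexity of a set of vectors with entries bounded by $B$ by $\sqrt2B(s^{-1/2}+(n-s)^{-1/2})$. The complexity of the cube $[-B,B]^n$, however, is $2B$. The same estimate enters the original proof for strongly convex losses, so Theorem~\ref{strong} also closes a gap there.

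\section{Conclusions and Future Works}\label{concl}
\noindent For strongly convex losses, the convergence of the algorithm of \cite{jin} follows from a one-step inequality and the variance of the gradients at the minimizer. For convex losses, the same inequality yields the claimed bound under additional hypotheses, and the unrestricted statement fails. Both theorems use a random division of the data among the nodes. It would be useful to have an equally short argument for an arbitrary division.

\appendices

\section{Proof of Lemma \ref{var}}\label{appVar}
\begin{proof}
The vectors $c_i=\nabla f_i(w^*)-\nabla F(w^*)$ sum to zero, and $\frac1n\sum_i\|c_i\|^2\le B^2$. Since $\sum_{i\ne j}\langle c_i,c_j\rangle=-\sum_i\|c_i\|^2\le0$, the cross terms in $\|\sum_{i\in U}c_i\|^2$ have nonpositive total expectation. The diagonal terms contribute at most $rB^2$. Divide by $r^2$.
\end{proof}

\section{Proof of Lemma \ref{step}}\label{appStep}
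\begin{proof}
Put $x=w^{L_m}-w^*$ and $y=w^G-w^*$. Projection does not increase distances to $w^*$, so we may omit it. A Local action changes $\Phi$ by $-4\eta\langle g,x\rangle+4\eta^2\|g\|^2$, which gives (\ref{stepeq}) because $u-w^*=x$.

For a Global action, $u-w^*=y$. The centered noise contributes $2\E_N\|\eta N\|^2$, and the rest of the change is
\begin{align*}
&2\Big\|\frac{x+y}2-\eta g\Big\|^2-\|x\|^2-\|y\|^2
=-2\eta\langle g,x+y\rangle+2\eta^2\|g\|^2-\tfrac12\|x-y\|^2\\
&\qquad=-4\eta\langle g-\xi,y\rangle-4\eta\langle\xi,x\rangle+2\eta^2\|g\|^2
+\Big[2\eta\langle2\xi-g,x-y\rangle-\tfrac12\|x-y\|^2\Big].
\end{align*}
Completing the square bounds the bracket by $2\eta^2\|2\xi-g\|^2\le2\eta^2(B+2\|\xi\|)^2$.
\end{proof}

\section{Proof of Theorem \ref{convex}}\label{appConvex}
\begin{proof}
The first inequality is convexity, and the middle expression equals $\frac1T\sum_t\E F(u_t)-F(w^*)$. Apply Lemma~\ref{step} with $\xi=0$, use $\langle g,u-w^*\rangle\ge f_D(u)-f_D(w^*)$, and sum over $t$. The initial potential is at most $(M+1)R^2$ and $\E f_{D_t}(w^*)=F(w^*)$, so
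\[
4\eta\sum_{t=1}^T\big(\E f_{D_t}(u_t)-F(w^*)\big)\le(M+1)R^2+4\eta^2B^2T+2\eta^2\nu K .
\]
It remains to show that the biases $\beta_t=\E[F(u_t)-f_{D_t}(u_t)]$, $1\le t\le T$, have average at most $\beta$.

\textbf{Case (i).} We use Hoeffding's comparison with independent sampling \cite{hoeffding}, followed by the standard symmetrization and contraction \cite{ledoux}. The term $\psi$ cancels in $\beta_t$, so take $\psi=0$. Let $U$ be the unused set at time $t$, of size $r=n-(t-1)b$. Given the history, $u_t$ is independent of $D_t$, and hence $\beta_t\le\E\sup_{\W}(F-f_U)$.

A uniformly random $r$-set can be generated by drawing $I_1,\dots,I_r$ independently and uniformly from $[n]$, and then adding uniformly random new indices until $r$ distinct ones are present. Given this set, each $I_j$ is uniform on it. Jensen's inequality, and then symmetrization with independent random signs $\sigma_j$, give
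\begin{align*}
\beta_t&\le\E\sup_w\Big[F(w)-\frac1r\sum_jf_{I_j}(w)\Big]
\le\frac2r\,\E\sup_w\sum_j\sigma_j\ell_{I_j}(\langle w,x_{I_j}\rangle)\\
&\le\frac{2L}r\,\E\sup_w\Big\langle w-w^*,\sum_j\sigma_jx_{I_j}\Big\rangle\le\frac{2RL}{\sqrt r}.
\end{align*}
The third inequality removes one $\ell$ at a time. If $A(w)$ collects the other terms, then
\[
\E_\sigma\sup_w[A(w)+\sigma\ell(\langle w,x\rangle)]
\le\tfrac12\sup_{w,w'}\big[A(w)+A(w')+L|\langle w-w',x\rangle|\big]
=\E_\sigma\sup_w[A(w)+\sigma L\langle w-w^*,x\rangle].
\]
Finally, $1/\sqrt r\le2(\sqrt r-\sqrt{r-b})/b$. These terms telescope, so the average of $\beta_t$ is at most $4RL(\sqrt n-\sqrt{n-bT})/(bT)=\beta$.

\textbf{Case (ii).} We adapt the swap argument of \cite{nagaraj,sherman}. Fix the actions and noises. Let $\pi$ be the permutation, let $k$ be a position in the $t$-th mini-batch, and let $j$ be an independent uniform position in $[n]$. Write $u_t'$ for the model obtained after swapping positions $j$ and $k$. The swapped permutation is uniform, so
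\[
\E[F(u_t)-f_{\pi(k)}(u_t)]=\E[f_{\pi(j)}(u_t)-f_{\pi(j)}(u_t')]\le L\,\E\|u_t-u_t'\| .
\]
We have $u_t=u_t'$ unless $j\le(t-1)b$. In that event one earlier mini-batch changes in one sample, and its update separates corresponding models by at most $4\eta B/b$.

The later updates before time $t$ do not increase the largest separation. Indeed, $G(w)=w-2\eta\nabla f_D(w)$ is $1$-Lipschitz \cite{hardt}: for $C^2$ losses its Jacobian is symmetric with spectrum in $[-1,1]$, and the general case follows by mollification. The two updates are $\Pi(G(w^{L_m}))$ and $\Pi(\frac12w^{L_m}+\frac12G(w^G)-\eta N)$. Averaging over $k$ now gives $\beta_t\le4\eta BL(t-1)/n$, whose average over $t$ is at most $\beta$.
\end{proof}

\section{Proof of Theorem \ref{strong}}\label{appStrong}
\begin{proof}
Let $\phi_t$ be the expected potential at the start of round $t$. By (\ref{opt}) and (\ref{mono}) with $D=[n]$, every $w\in\W$ has $\|w-w^*\|\le B/\gamma$. Thus $\phi_{T+1}\le2MB^2/\gamma^2$, which proves (\ref{strongeq}) when $T\le1/a^2$. Assume that $T>1/a^2$.

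Consider the update of node $m$ in round $t$. Put $x=w_t^{L_m}-w^*$, and apply Lemma~\ref{step} with $\xi=\nabla f_D(w^*)$. By (\ref{mono}), the first inner product in (\ref{stepeq}) is at least $\gamma\|u-w^*\|^2$. Given the history, each node has $u=w_t^{L_m}$ with probability at least $a$, and the first node of the round has $u=w_t^G$ with probability at least $a$. Summed over the round, these inner products therefore have expectation at least $a\gamma\phi_t$.

For the second inner product, the history determines $x$, and the conditional mean of $\xi$ is $\nabla f_U(w^*)$. Put $e=\nabla f_U(w^*)-\nabla F(w^*)$. Since $|U|\ge b(T-t+1)$, inequality (\ref{opt}) and Lemma~\ref{var} give
\[
-4\E\langle\xi,x\rangle\le-4\E\langle e,x\rangle
\le2a\gamma\,\E\|x\|^2+\frac{2\,\E\|e\|^2}{a\gamma}
\le2a\gamma\,\E\|x\|^2+\frac{2B^2}{a\gamma b(T-t+1)} .
\]
Sum (\ref{stepeq}) over the round, using $\sum_m\E\|x\|^2\le\phi_t$, $\|\xi\|\le B$, $a\gamma\eta_t=1/t$ and (\ref{noise}). This yields
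\begin{equation}\label{rec}
\phi_{t+1}\le\Big(1-\frac2t\Big)\phi_t+\frac1{a^2\gamma^2t^2}\sum_{m=1}^M\Big[20B^2+\frac{2B^2t}{b(T-t+1)}+2\nu\,\E Z_{t,m}\Big],
\end{equation}
in which $Z_{t,m}=(t/\tau)^2$ if node $m$ takes the Global action in round $t$, and $Z_{t,m}=0$ otherwise.

To sum the noise, fix $m$ and let $J_s$ count its consecutive Local actions starting from round $s$. Then $\Pr(J_s\ge k)\le(1-a)^k$, so $\E J_s^2\le2/a^2$. A Global action in round $t$ has $t=\tau+J_\tau$, and different Global actions have different $\tau$. Hence
\[
\sum_{t=1}^T\E Z_{t,m}\le\sum_{s=1}^T\E\Big(1+\frac{J_s}s\Big)^2\le2T+\frac4{a^2}\sum_{s\ge1}\frac1{s^2}\le9T .
\]
Multiply (\ref{rec}) by $t^2$ and use $t^2-2t\le(t-1)^2$. Summing over $t\le T$, we obtain
\[
T^2\phi_{T+1}\le\frac{M}{a^2\gamma^2}\Big[20B^2T+\frac{2B^2T(1+\ln T)}b+18\nu T\Big],
\]
which is (\ref{strongeq}).
\end{proof}

\section{Proof of Proposition \ref{false}}\label{appFalse}
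\begin{proof}
Put $k=n/2$, $h=2\eta=1/\sqrt n$, $\kappa=2^{-n}/(4n^2)$ and $\rho=\kappa h/4$. A model $w=(\alpha,z)$ has a coordinate $\alpha_j$ for each $j\in[n]$ and a coordinate $z_S$ for each $k$-subset $S\subset[n]$. Let $\W$ be the ball of radius $2$ about $0$. Let $H(s)=s^2/(2\rho)$ for $0\le s\le\rho$ and $H(s)=s-\rho/2$ for $s\ge\rho$. Define
\[
v_S=\kappa\Big(\sum_{j\in S}\alpha_j-\big(k-\tfrac12\big)h\Big)-z_S,\qquad
f_i(w)=-\alpha_i+H(\|v_+\|)+H(\|z^{(i)}\|),
\]
where $v_+$ is the coordinatewise positive part of $v$ and $z^{(i)}=(z_S)_{S\ni i}$. Each term is convex and continuously differentiable. With $q=v_+/\max(\rho,\|v_+\|)$, the middle term has gradient $-q$ in $z$, and its derivative in $\alpha_j$ is $\kappa\sum_{S\ni j}q_S\in[0,\frac1{4n^2}]$. Thus $\|\nabla f_i\|\le4$.

Let $P_t$ be the set of samples used before step $t$, with $P_0=P_1=\emptyset$. We claim that before step $t$:
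\begin{enumerate}
\item[(a)] $0\le h\mathbf 1\{j\in P_t\}-\alpha_j\le(t-1)h/(4n^2)$ for every $j$;
\item[(b)] $z_S\ge\kappa h$ if $S\subseteq P_{t-1}$, and $z_S=0$ otherwise;
\item[(c)] $\|z\|^2=h^2\max(t-1-k,0)$.
\end{enumerate}
These hold for $t=1$. Assume them for $t$. By (a), the expression in parentheses in $v_S$ lies in $[h/4,h/2]$ if $S\subseteq P_t$, and it is negative otherwise. By (b), $v_S$ is then positive exactly when $S\subseteq P_t$ and $S\not\subseteq P_{t-1}$, and for these sets $v_S\in[\rho,2\rho]$. If $t\le k$, there are no such sets and $q=0$. If $t>k$, then $q$ is a unit vector supported on them, with entries at least $2^{-n/2-1}\ge\kappa$.

The current sample $i$ is not in $P_t$, so $z^{(i)}=0$ and the last term of $f_i$ has zero gradient. The step therefore adds $hq$ to $z$, on coordinates that were zero. It also adds $h$ to $\alpha_i$ and subtracts at most $h/(4n^2)$ from each $\alpha_j$. This gives (a)--(c) for $t+1$. They imply $\|\alpha\|\le1$ and $\|z\|\le1$, so the projection is inactive.

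Since $\sum_i\|z^{(i)}\|^2=k\|z\|^2$ and $\|z^{(i)}\|\le\|z\|$, we have $\sum_i\|z^{(i)}\|\ge k\|z\|$. Together with $H(s)\ge s-\rho/2$ and $\alpha_i\le h$, this shows that $F\ge\|z\|/2-2h$ at every iterate. Also $F(w^*)\le F(0)=0$. By (c), the average excess risk is at least
\[
\frac1{2n^{3/2}}\sum_{j=0}^{k-1}\sqrt j-\frac2{\sqrt n},
\]
which tends to $1/(6\sqrt2)>1/10$.
\end{proof}

\end{document}
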